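# A Short Proof of Almost Sure Convergence for Dual Averaging in Stochastic Games with Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player stochastic games in which every player controls its own Markov chain and the players interact only through their rewards. Etesami proved that decentralized dual averaging over occupation measures almost surely brings the averaged Nikaido-Isoda gap of such a game below any prescribed tolerance. That proof uses the Fenchel coupling and applies martingale strong laws to three different processes. We give a shorter proof from first principles. It tracks one noise sum per player and needs neither convex duality nor a martingale convergence theorem. It also weakens the hypotheses: the step-sizes need not be square summable, and the burn-in need not grow with the numbers of states and actions. A high-probability rate follows from the same inequality.

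## I. Introduction

Computing a Nash equilibrium (NE) is PPAD-hard already for static games [2]. Results on learning in stochastic games therefore restrict the game, relax the notion of convergence, or do both. One useful restriction is that each player drives a separate Markov chain while the rewards depend on everyone, as in models of wireless networks and energy storage. For this class, Etesami [1] introduced an algorithm in which a player sees only its own states, actions, and realized rewards. The main theorem of that paper [1, Theorem 2] bounds the averaged Nikaido-Isoda gap of the iterates almost surely, for arbitrary rewards. Our purpose is to give a simpler proof of this theorem. Statement numbers in [1] refer to its arXiv version.

### A. Related Work

The model, the algorithm, and the separation of the error into regret, sampling bias, and noise are taken from [1]. There the regret is bounded through a Fenchel coupling inequality of Mertikopoulos and Zhou [3]. Three martingales are then introduced: one for the gradient noise, one for its inner product with the iterates, and one for the squared norms of the estimates. They are controlled by conditional moment estimates and the $L_2$ and $L_1$ cases of the martingale strong law [4, Theorem 2.18].

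Qin and Etesami [5] and Etesami [6] later treated unknown transition kernels. They prove high-probability bounds for different algorithms, which combine mirror descent with confidence sets. We are not aware of another proof of [1, Theorem 2].

Our tools are classical. Lemma 2 is the usual regret bound for follow-the-regularized-leader, and proving it without duality is standard [7], [8]. The centering in (6) is the one that defines the regret vector in prediction with expert advice [9]. Lemma 3 is Rajchman's subsequence argument for uncorrelated variables [10], with time measured by the sum of the step-sizes; see [11] for weighted strong laws. We prove all three lemmas in full. Our contribution is to show that these few tools suffice.

### B. Contributions

The proof is simpler than that of [1] in the following ways.

- **One noise sum replaces three martingales.** Deviations are probability vectors, so the first two martingales merge into one sum that serves all deviations at once. The gradient estimates are bounded on every sample path, so the third is unnecessary.
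- **The martingale strong laws are not needed.** The remaining sum is handled by Pythagoras' identity and monotone convergence, with no variance computation for the estimator.
- **The Fenchel coupling is not needed.** We compare each iterate with the midpoint between it and the next iterate.

The argument requires only vanishing step-sizes with a divergent sum, and a burn-in of $\tau\ln(6n^2/\epsilon)$ steps. It also corrects the bias estimate in [1, Lemma 3], which lacks a factor depending on $n$ (Remark 2). We do not revisit the results of [1] on mirror descent or structured rewards.

### C. Organization

Sections II–IV recall the game, its dual formulation, and the algorithm. Section V contains the main theorem and the high-probability rate, and Section VI concludes. The three lemmas are proved in Appendix I.

## II. Problem Formulation

Player $i\in[n]$ has a finite state set $S_i$, a finite action set $A_i$, and a transition kernel $P_i$. At time $t$ it earns $r_i(s^t,a^t)\in[0,1]$, where $s^t$ and $a^t$ are the joint state and joint action. Its payoff is its expected long-run average reward. A *stationary policy* $\pi_i$ draws $a_i^t$ from $\pi_i(\cdot|s_i^t)$ using private randomness, and induces the transition matrix
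$$P^{\pi_i}(s_i'|s_i)=\sum_{a_i}\pi_i(a_i|s_i)P_i(s_i'|s_i,a_i).$$
The following assumptions of [1] are in force throughout.

**Assumption 1.** The joint transition kernel is $\prod_{i}P_i(s_i'|s_i,a_i)$.

**Assumption 2.** There is $\tau>0$ such that $\|(\nu-\nu')P^{\pi_i}\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for every player $i$, every stationary policy $\pi_i$, and all distributions $\nu,\nu'$ on $S_i$.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

## III. Dual Formulation and Preliminaries

For $\delta_i>0$, let $\mathcal P_i^{\delta_i}$ be the polytope of probability vectors $\rho_i$ on $S_i\times A_i$ satisfying $\rho_i\ge\delta_i\mathbf 1$ and
$$\sum_{s_i,a_i}\rho_i(s_i,a_i)P_i(s_i'|s_i,a_i)=\sum_{a_i}\rho_i(s_i',a_i)\qquad\forall s_i'\in S_i.$$
We fix any thresholds for which these polytopes are nonempty and put $\mathcal P^\delta=\prod_i\mathcal P_i^{\delta_i}$.

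An *occupation measure* $\rho_i\in\mathcal P_i^{\delta_i}$ has state marginal $\nu_i(s_i)=\sum_{a_i}\rho_i(s_i,a_i)$ and associated policy
$$\pi_i(a_i|s_i)=\rho_i(s_i,a_i)/\nu_i(s_i)\ge\delta_i .$$
The linear constraints say that $\nu_iP^{\pi_i}=\nu_i$. If $\pi_i$ is run from any initial state, the law $\mu_i^t$ of $(s_i^t,a_i^t)$ satisfies
$$\tfrac12\|\mu_i^t-\rho_i\|_1\le e^{-t/\tau}.\tag{1}$$
Indeed, both laws choose the action by $\pi_i$, so their distance equals that of their state marginals, to which Assumption 2 applies $t$ times. Since $\nu_i>0$, (1) also shows that the chain is irreducible. It therefore visits every state infinitely often almost surely.

For any probability vectors $\mu_j$ on $S_j\times A_j$, $j\ne i$, define
$$v_i(\mu_{-i})(s_i,a_i)=\sum_{s_{-i},a_{-i}}r_i(s,a)\prod_{j\ne i}\mu_j(s_j,a_j).\tag{2}$$
Under fixed stationary policies the players' processes are independent. By (1), the payoff of player $i$ at $\rho\in\mathcal P^\delta$ is thus $V_i(\rho)=\langle v_i(\rho_{-i}),\rho_i\rangle$.

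## IV. The Learning Algorithm

Each player has a $K$-strongly convex regularizer $h_i:\mathcal P_i^{\delta_i}\to\mathbb R$, where $K>0$. In particular,
$$h_i\Big(\frac{x+y}{2}\Big)\le\frac{h_i(x)+h_i(y)}2-\frac K8\|x-y\|^2.\tag{3}$$
As in [1], the optima in the algorithm are assumed to be attained, which holds if $h_i$ is continuous. The range $H_i=\max h_i-\min h_i$ is finite, since a convex function on a polytope is largest at a vertex.

> **Algorithm 1** (dual averaging for player $i$ [1]).
>
> **Input:** step-sizes $\eta_k>0$, an integer burn-in $d\ge0$, $Y_i^1=0$, and $\rho_i^1=\arg\min h_i$.
>
> **For** each batch $k=1,2,\dots$:
>
> 1. Play the policy $\pi_i^k$ associated with $\rho_i^k$, counting time from $0$ at the start of the batch.
> 2. For each $s_i\in S_i$, let $T=T(s_i)$ be the first time $t\ge d$ with $s_i^t=s_i$, and record
> $$R_i^k(s_i,a_i)=\frac{r_i(s^T,a^T)}{\pi_i^k(a_i|s_i)}\,\mathbb I_{\{a_i^T=a_i\}},\qquad a_i\in A_i.$$
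> 3. When all players have sampled all their states, end the batch and set
> $$Y_i^{k+1}=Y_i^k+\eta_kR_i^k,\qquad \rho_i^{k+1}=\arg\max_{x\in\mathcal P_i^{\delta_i}}\{\langle Y_i^{k+1},x\rangle-h_i(x)\}.$$

Every batch ends almost surely, by irreducibility. Moreover, because $\pi_i^k\ge\delta_i$,
$$0\le R_i^k(s_i,a_i)\le1/\delta_i.\tag{4}$$

## V. Convergence of the Averaged Nikaido-Isoda Gap

**Definition 1.** The Nikaido-Isoda function is $\Psi(\theta,\rho)=\sum_i[V_i(\theta_i,\rho_{-i})-V_i(\rho)]$. With $w_k=\sum_{\ell=1}^k\eta_\ell$, the *averaged gap* after $k$ batches is
$$G^k=\max_{\theta\in\mathcal P^\delta}\frac1{w_k}\sum_{\ell=1}^k\eta_\ell\Psi(\theta,\rho^\ell).$$

Since $\mathcal P^\delta$ is a product, the gap splits over the players:
$$G^k=\sum_{i=1}^nG_i^k,\qquad G_i^k=\max_{\theta_i\in\mathcal P_i^{\delta_i}}\frac1{w_k}\sum_{\ell=1}^k\eta_\ell\langle v_i(\rho_{-i}^\ell),\theta_i-\rho_i^\ell\rangle.\tag{5}$$

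Let $\mathbb E_\ell$ denote expectation given the first $\ell-1$ batches and the joint state in which batch $\ell$ starts. This information determines $\rho^\ell$. We use one lemma each for the bias, the regret, and the noise.

**Lemma 1.** *Every coordinate of $\mathbb E_\ell R_i^\ell$ lies in $[0,1]$, and*
$$\|\mathbb E_\ell R_i^\ell-v_i(\rho_{-i}^\ell)\|_\infty\le\gamma:=(n-1)e^{-d/\tau}.$$

**Lemma 2.** *Whatever the vectors $R_i^\ell$ are, for every $k$ and every $\theta_i\in\mathcal P_i^{\delta_i}$,*
$$\sum_{\ell=1}^k\eta_\ell\langle R_i^\ell,\theta_i-\rho_i^\ell\rangle\le H_i+\frac1K\sum_{\ell=1}^k\eta_\ell^2\|R_i^\ell\|^2.$$

**Lemma 3.** *Let $\xi^1,\xi^2,\dots$ be uniformly bounded random vectors with $\mathbb E\langle\xi^\ell,\xi^m\rangle=0$ for $\ell\ne m$. If the step-sizes are bounded and $w_k\to\infty$, then $w_k^{-1}\sum_{\ell=1}^k\eta_\ell\xi^\ell\to0$ almost surely.*

### A. Almost Sure Convergence

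**Theorem 1.** *Suppose that all players follow Algorithm 1 with $\eta_\ell\to0$ and $\sum_\ell\eta_\ell=\infty$. Then, almost surely,*
$$\limsup_{k\to\infty}G^k\le2n(n-1)e^{-d/\tau}.$$
*In particular, if $\epsilon>0$ and $d\ge\tau\ln(6n^2/\epsilon)$, then almost surely $\limsup_kG^k<\epsilon/3$, and so $G^k<\epsilon/2$ for all large $k$.*

Theorem 2 of [1] gives the bound $\epsilon/2$ when $\sum_\ell\eta_\ell=\infty$, $\sum_\ell\eta_\ell^2<\infty$, and $d\ge\tau\ln\big(\frac{6n}{\epsilon}\sum_i|S_i||A_i|\big)$. It is a special case, because square-summable step-sizes tend to zero and $\sum_i|S_i||A_i|\ge n$.

*Proof.* Fix a player $i$ and define
$$U_i^\ell=\mathbb E_\ell R_i^\ell-R_i^\ell,\qquad \xi_i^\ell=U_i^\ell-\langle U_i^\ell,\rho_i^\ell\rangle\mathbf 1,\qquad M_i^k=\sum_{\ell=1}^k\eta_\ell\xi_i^\ell.\tag{6}$$
Every $\theta_i\in\mathcal P_i^{\delta_i}$ is a probability vector, so
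$$\langle U_i^\ell,\theta_i-\rho_i^\ell\rangle=\langle\xi_i^\ell,\theta_i\rangle,\qquad\|\theta_i-\rho_i^\ell\|_1\le2,\qquad\|\theta_i\|\le1 .$$
Hence Lemma 1 gives, for all $\theta_i$ simultaneously,
$$\langle v_i(\rho_{-i}^\ell),\theta_i-\rho_i^\ell\rangle\le2\gamma+\langle R_i^\ell,\theta_i-\rho_i^\ell\rangle+\langle\xi_i^\ell,\theta_i\rangle.$$
Averaging with weights $\eta_\ell/w_k$ and applying Lemma 2, we obtain
$$G_i^k\le2\gamma+\frac{H_i}{w_k}+\frac1{Kw_k}\sum_{\ell=1}^k\eta_\ell^2\|R_i^\ell\|^2+\frac{\|M_i^k\|}{w_k}.\tag{7}$$

The second term on the right tends to zero because $w_k\to\infty$. So does the third, since it is a weighted average of the numbers $\eta_\ell\|R_i^\ell\|^2/K$, which tend to zero by (4).

For the last term, (4) shows that the $\xi_i^\ell$ are uniformly bounded. If $\ell<m$, then $\xi_i^\ell$ is known when batch $m$ starts and $\mathbb E_m\xi_i^m=0$, so $\mathbb E\langle\xi_i^\ell,\xi_i^m\rangle=0$. By Lemma 3, $M_i^k/w_k\to0$ almost surely.

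Thus $\limsup_kG_i^k\le2\gamma$ almost surely, and summing over $i$ proves the first claim. For the stated choice of $d$ we have $2n\gamma\le\frac{n-1}{n}\cdot\frac\epsilon3<\frac\epsilon3$. ∎

**Remark 1.** The pseudocode of [1] allows any starting point in $\mathcal P_i^{\delta_i}$. For given vectors $R_i^\ell$, the starting point affects only the first summand on the left in Lemma 2, and by (4) it changes that summand by at most $\eta_1/\delta_i$. Adding this constant to $H_i$ covers every initialization. Also, since the proof treats one player at a time, the bound on $\limsup_k G_i^k$ remains valid when each player uses its own step-sizes.

### B. A High-Probability Rate

Inequality (7) also gives a finite-time bound. Here, and only here, we use Doob's maximal inequality [4, Theorem 2.1]: for a square-integrable martingale $M^k$ in a Euclidean space and $\lambda>0$,
$$\mathbb P\Big(\sup_k\|M^k\|^2>\lambda\Big)\le\frac1\lambda\sup_k\mathbb E\|M^k\|^2.$$

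**Theorem 2.** *Suppose that all players follow Algorithm 1 with $\sigma:=\sum_\ell\eta_\ell^2<\infty$. Given $\alpha\in(0,1)$, put*
$$D=\sum_{i=1}^n\frac{|S_i||A_i|}{\delta_i},\qquad C=\sum_{i=1}^nH_i+\frac{2\sigma D}{\alpha K}+2\sqrt{\frac{n\sigma D}{\alpha}}.$$
*With probability at least $1-\alpha$, we have $G^k\le2n\gamma+C/w_k$ for every $k$. If $d\ge\tau\ln(6n^2/\epsilon)$, then on this event $G^k<\epsilon/2$ whenever $w_k\ge6C/\epsilon$.*

*Proof.* Let $z\in S_i\times A_i$. By (4) and Lemma 1, $\mathbb E_\ell[R_i^\ell(z)^2]\le1/\delta_i$. Jensen's inequality gives the same bound for $\mathbb E_\ell[\langle R_i^\ell,\rho_i^\ell\rangle^2]$. Now $\xi_i^\ell(z)$ is the conditionally centered difference of the nonnegative variables $\langle R_i^\ell,\rho_i^\ell\rangle$ and $R_i^\ell(z)$, so $\mathbb E_\ell[\xi_i^\ell(z)^2]\le2/\delta_i$. For the martingale $M^k=(M_1^k,\dots,M_n^k)$, these bounds and orthogonality yield
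$$\mathbb E\sum_{i,\ell}\eta_\ell^2\|R_i^\ell\|^2\le\sigma D,\qquad\mathbb E\|M^k\|^2\le2\sigma D.$$
By Markov's and Doob's inequalities, each of the bounds
$$\sum_{i,\ell}\eta_\ell^2\|R_i^\ell\|^2\le\frac{2\sigma D}\alpha,\qquad\sup_k\|M^k\|^2\le\frac{4\sigma D}\alpha$$
fails with probability at most $\alpha/2$. When both hold, sum (7) over $i$ and use $\sum_i\|M_i^k\|\le\sqrt n\,\|M^k\|$. ∎

For comparison, [1, Theorem 4] states the threshold $w_k\ge72n\sigma D/(\alpha\epsilon K)$, and its proof uses $\sum_iH_i\le\sum_i|S_i||A_i|$. Under that bound and the normalization $K\le1\le\sigma$, we have $C\le5n\sigma D/(\alpha K)$. Theorem 2 then gives the same threshold with $30$ in place of $72$.

## VI. Conclusions

The almost sure guarantee of [1] follows from the single pathwise inequality (7) and a law of large numbers for bounded orthogonal vectors. Independence of the chains gives the payoff formula and the bias bound, and plays no further role. The proof therefore applies unchanged to any other sampling rule whose gradient estimates are uniformly bounded and have small conditional bias.

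## References

[1] S. R. Etesami, "Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains," *SIAM Journal on Control and Optimization*, 2024. arXiv:2201.12224.

[2] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM Journal on Computing*, vol. 39, 2009.

[3] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Mathematical Programming*, vol. 173, 2019. arXiv:1608.07310.

[4] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[5] T. Qin and S. R. Etesami, "Scalable and independent learning of Nash equilibrium policies in $n$-player stochastic games with unknown independent chains," arXiv:2312.01587, 2023.

[6] S. R. Etesami, "Fully online decentralized learning in stochastic games with unknown independent chains," arXiv:2610.01181, 2026.

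[7] S. Shalev-Shwartz, "Online learning and online convex optimization," *Foundations and Trends in Machine Learning*, vol. 4, 2012.

[8] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," *Journal of Machine Learning Research*, vol. 18, 2017. arXiv:1403.3465.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] A. Rajchman, "Zaostrzone prawo wielkich liczb," *Mathesis Polska*, vol. 6, 1932. For an exposition, see D. Werner, "Rajchmans starkes Gesetz der großen Zahlen," note, Freie Universität Berlin.

[11] N. Etemadi, "Stability of sums of weighted nonnegative random variables," *Journal of Multivariate Analysis*, vol. 13, 1983.

## Appendix I: Proofs of the Lemmas

***Proof of Lemma 1.*** Condition on the information at the start of batch $\ell$, and let every player keep its current policy forever. This does not alter $R_i^\ell$, which is determined by the end of the batch, and it makes the $n$ state-action processes independent. Let $\mu_j^t$ be the law of $(s_j^t,a_j^t)$.

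Fix $(s_i,a_i)$ and let $T=T(s_i)$. The event $\{T=t,\ a_i^t=a_i\}$ depends only on the process of player $i$. Its probability is $\mathbb P(T=t)\,\pi_i^\ell(a_i|s_i)$, because $\{T=t\}$ is decided before $a_i^t$ is drawn. By independence and (2),
$$\mathbb E_\ell R_i^\ell(s_i,a_i)=\sum_{t\ge d}\mathbb P(T=t)\,v_i(\mu_{-i}^t)(s_i,a_i)\in[0,1].$$
As a function of any one $\mu_j$, the quantity $v_i(\mu_{-i})(s_i,a_i)$ is the $\mu_j$-mean of a $[0,1]$-valued function. For $t\ge d$, replacing $\mu_j^t$ by $\rho_j^\ell$ therefore changes it by at most $\frac12\|\mu_j^t-\rho_j^\ell\|_1\le e^{-d/\tau}$, by (1). Making the $n-1$ replacements in turn proves the lemma. ∎

**Remark 2.** Lemma 3 of [1] states this bound without the factor $n-1$, but the factor is needed. Give every player one action, and give player 1 one state, so that $T=d$. Let every other player have states $\{0,1\}$ and start at $1$. At each step it keeps its state with probability $e^{-1/\tau}$ and otherwise redraws it from the Bernoulli$(p)$ law. Let $r_1$ indicate that all these players are in state $0$. With $q=e^{-d/\tau}$, the bias in the first batch has magnitude
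$$(1-p)^{n-1}\big[1-(1-q)^{n-1}\big],$$
which is asymptotic to $(n-1)q$ as $p,q\to0$. Theorem 1 shows that the statement of [1, Theorem 2] is unaffected.

***Proof of Lemma 2.*** Drop the index $i$. The function $f_\ell(x)=\langle Y^\ell,x\rangle-h(x)$ is maximized at $\rho^\ell$. With $u=\rho^{\ell+1}-\rho^\ell$, inequality (3) gives
$$f_\ell(\rho^\ell)\ge f_\ell(\rho^\ell+u/2)\ge\tfrac12f_\ell(\rho^\ell)+\tfrac12f_\ell(\rho^{\ell+1})+\tfrac K8\|u\|^2,$$
so $f_\ell(\rho^{\ell+1})\le f_\ell(\rho^\ell)-\frac K4\|u\|^2$. Since $f_{\ell+1}=f_\ell+\eta_\ell\langle R^\ell,\cdot\rangle$, completing the square gives
$$
\begin{aligned}
f_{\ell+1}(\rho^{\ell+1})-f_\ell(\rho^\ell)&\le\eta_\ell\langle R^\ell,\rho^\ell\rangle+\eta_\ell\langle R^\ell,u\rangle-\tfrac K4\|u\|^2\\
&\le\eta_\ell\langle R^\ell,\rho^\ell\rangle+\tfrac1K\eta_\ell^2\|R^\ell\|^2.
\end{aligned}
$$
Sum over $\ell\le k$. The left side telescopes to
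$$f_{k+1}(\rho^{k+1})+\min h\ \ge\ f_{k+1}(\theta)+\min h\ \ge\ \sum_{\ell=1}^k\eta_\ell\langle R^\ell,\theta\rangle-H,$$
and rearranging proves the lemma. ∎

***Proof of Lemma 3.*** Suppose that $\|\xi^\ell\|\le B$ and $\eta_\ell\le c$, and put $M^k=\sum_{\ell\le k}\eta_\ell\xi^\ell$. By orthogonality, $\mathbb E\|M^k\|^2\le cB^2w_k$. Let $k_m$ be the first index with $w_{k_m}\ge m^2$. By monotone convergence,
$$\mathbb E\sum_{m\ge1}\frac{\|M^{k_m}\|^2}{w_{k_m}^2}\le cB^2\sum_{m\ge1}\frac1{m^2}<\infty.$$
The series is therefore finite almost surely, and so $M^{k_m}/w_{k_m}\to0$ almost surely. For $k_m\le k<k_{m+1}$ we have $m^2\le w_{k_m}\le w_k<(m+1)^2$ and $\|M^k-M^{k_m}\|\le B(w_k-w_{k_m})$. Consequently,
$$\frac{\|M^k\|}{w_k}\le\frac{\|M^{k_m}\|}{w_{k_m}}+\frac{B(2m+1)}{m^2}\longrightarrow0\quad\text{almost surely.}\qquad∎$$
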